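# Learning Nonlocal Markov Random Fields of Logarithmic Rank from Their Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Ansatz-free Lindbladian learning has been proposed as a route to a quantum advantage in learning Markov random fields with nonlocal interactions. We show that a classical observer who only watches one Glauber trajectory of $n$ spins can learn interactions of every order, up to $n$, in time $e^{\mathcal O((1+\lambda)k)}\,\mathrm{poly}(n,1/\alpha,1/\epsilon)$. Here $\lambda$ bounds the local fields, $\alpha$ is a lower bound on the nonzero couplings, $\epsilon$ is the accuracy, and $k$ bounds the $\mathbb F_2$-rank of the interactions containing any one spin.

For constant $\lambda$ and inverse-polynomial $\alpha$, the time is polynomial whenever each spin takes part in $\mathcal O(\log n)$ interactions. The observer then needs inverse-polynomial time resolution, but no control, no mixing and no record of rejected updates. For almost all couplings, an $M$-sparse Lindbladian forces $k=\mathcal O(\log M)$. Under these assumptions, a sparse generator therefore gives no superpolynomial quantum advantage.

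An advantage does appear if the system can be accessed only at intervals $\omega(\log n)$. Suppose that all the interactions together have rank $\mathcal O(\log n)$, with $\lambda$ and $\alpha$ as above. Polynomially many product-state experiments on the Davies generator then still suffice. No polynomial-time learner confined to the computational basis succeeds, unless learning parity with noise is easy.

---

## Chapter 1. Introduction

The generator of an open quantum system can now be learned without knowing which interactions it contains. Efficient protocols exist for Lindbladians that are sparse in the Pauli basis [1, 2, 3] and for arbitrary Lindbladians of bounded strength [4]. The effect of preparation and measurement errors has also been analyzed [1, 5].

Sinha [1] suggested applying these protocols to a classical problem. A Markov random field (MRF) is sampled by its Glauber dynamics, and this dynamics can be generated by a Lindbladian. When the Lindbladian is sparse, it can be learned even if the interactions involve most of the spins. Since the known classical algorithms fail on such interactions, he proposed nonlocal MRFs as a candidate for quantum advantage.

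The classical literature supports this proposal. From independent samples, the best algorithms for fields of order $r$ take time $n^{\Theta(r)}$ [6, 7], and a single interaction of unbounded order encodes learning parity with noise (LPN). Learning from a trajectory was introduced by Bresler, Gamarnik and Shah [8]. Gaitonde, Moitra and Mossel [9] showed that a trajectory reveals a field of order $r$ and degree $d$ in time $\widetilde{\mathcal O}(n^2)$, but their prefactor is polynomial in $d^{\,r}$. One interaction on $n/2$ spins makes this bound exponential. Their algorithm also sees rejected updates, an assumption they later removed for Ising models [10]. For functions observed along a known, uniform random walk, polynomial-time methods reach logarithmic degree [11] and quasi-polynomial methods reach every degree [12]. In MRF learning, the walk itself is biased by the unknown interactions.

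Our first question is whether a passive classical observer can learn nonlocal interactions efficiently. We show that the order and the degree need not enter the cost at all. The relevant parameter is the *rank* of a spin, meaning the dimension over $\mathbb F_2$ of the span of the interactions containing it. With bounded local fields and inverse-polynomial couplings, logarithmic rank suffices for polynomial time. We know of no earlier polynomial-time guarantee for interactions of unbounded order in this setting. For almost all couplings, logarithmic rank includes every model whose Lindbladian has polynomial sparsity.

Our second question is whether quantum access to the dynamics helps with these same models in some other regime. It does when the system can be accessed only at long intervals. Experiments in the computational basis then return nearly independent samples and are as hard to use as LPN samples. In contrast, the Lindbladian has conserved quantities that reveal the span of the interactions at arbitrarily late times. This suffices for learning when that span has logarithmic dimension.

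The classical algorithm treats support learning as a hidden period problem, as in Simon's problem [13], and solves it without queries. Its main ingredient is Lemma 3.1: modulo the periods already found, the trajectory performs some new period with inverse-polynomial probability, from every configuration.

Several other ingredients are borrowed. Rank is the Fourier dimension [14] of a local field. Comparing two flip rates through an estimate of their squared difference is due to [9], and short flip cycles were used in [10]. Our use of forward and backward martingales follows Lyons and Zheng [15]. The quantum protocol combines a strong symmetry of the generator [16] with Fourier sampling, and is related to the quantum algorithm for noisy parities of Cross, Smith and Smolin [17].

Chapter 2 introduces the model and relates rank to sparsity. Chapter 3 gives the classical algorithm, and Chapter 4 treats slow access. Chapter 5 lists what remains open. The error analysis is in the appendices.

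### 1.1 Notation and Conventions

Configurations are vectors $x\in\mathbb F_2^n$, with standard basis $e_1,\dots,e_n$. We identify a subset $S\subseteq[n]$ with its indicator vector and write $z_S(x)=(-1)^{S\cdot x}$. A function of $x$ also denotes the corresponding diagonal operator. For $T\in\mathbb F_2^n$, we write $X^T=\prod_{j\in T}X_j$.

Following [1], a Lindbladian $\mathcal L[\rho]=\sum_{a,b}\chi_{ab}P_a\rho P_b$ is *$M$-sparse* if at most $M$ Pauli operators index its nonzero rows and columns.

Throughout, $1\le k\le n$ and $\alpha,\epsilon,\delta\in(0,1/2]$. The learner is given these parameters and $\lambda$.

---

## Chapter 2. Markov Random Fields and Their Generators

### 2.1 Glauber Dynamics

An MRF is a distribution $\mu(x)\propto e^{\psi(x)}$, where $\psi=\sum_{S\neq0}\psi_Sz_S$. A set $S$ with $\psi_S\ne0$ is an *interaction*, and $\psi_S$ is its *coupling*. The local field and flip rate of spin $i$ are

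$$u_i=\sum_{S\ni i}\psi_Sz_S,\qquad c_i(x)=\frac{\mu(x+e_i)}{\mu(x)+\mu(x+e_i)}=\frac1{1+e^{2u_i(x)}}.$$

In particular,

$$c_i(x+e_i)=1-c_i(x).\tag{2.1}$$

In Glauber dynamics, every spin has an independent Poisson clock of rate one. When clock $i$ rings, spin $i$ flips with probability $c_i(x)$. The resulting process $x(t)$ is reversible with respect to $\mu$. The learner never sees the clocks.

We call the model *$\lambda$-bounded* if $|u_i(x)|\le\lambda$ for all $i$ and $x$. This follows from the usual width condition $\sum_{S\ni i}|\psi_S|\le\lambda$. Put

$$p=\frac1{1+e^{2\lambda}}.$$

Then $p\le c_i\le1-p$, and the chain rule gives $\mu(x)\ge p^n$. The function $u\mapsto(1+e^{2u})^{-1}$ has slope at least $2p(1-p)\ge p$ in absolute value on $[-\lambda,\lambda]$.

### 2.2 Rank and Periods

**Definition 2.1 (Rank).** Let $V_i$ be the span of the interactions containing $i$, and let $V$ be the span of all interactions.

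- The model is *$(k,\alpha)$-regular at $i$* if $\dim V_i\le k$ and $V_i$ is spanned by interactions $S\ni i$ with $|\psi_S|\ge\alpha$.
- The model is *globally $(k,\alpha)$-regular* if $\dim V\le k$ and $V$ is spanned by interactions with $|\psi_S|\ge\alpha$.

For example, the model is regular at $i$ if this spin lies in at most $k$ interactions, each of strength at least $\alpha$. The sizes and overlaps of these interactions are unrestricted.

We call the elements of $K_i=V_i^\perp$ *periods*, since $c_i(x+T)=c_i(x)$ for $T\in K_i$. Every other shift changes the rate noticeably somewhere.

**Lemma 2.1.** *In a $\lambda$-bounded model, suppose that $i\in S$, $|\psi_S|\ge\alpha$ and $S\cdot T=1$. Then $|c_i(x+T)-c_i(x)|\ge2p\alpha$ for all $x$ in some coset of $K_i$.*

*Proof.* The function $u_i(x)-u_i(x+T)$ has Fourier coefficient $2\psi_S$ at $S$, so its absolute value is at least $2\alpha$ somewhere. It is constant on cosets of $K_i$. The slope bound completes the proof. ∎

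### 2.3 Glauber Lindbladians

**Definition 2.2 (Glauber Lindbladian).** A Glauber Lindbladian has jump operators

$$L_{j\nu}=X_jF_{j\nu}(u_j),\qquad\sum_\nu|F_{j\nu}(u_j)|^2=c_j,$$

and a diagonal Hamiltonian $H$ that is a real function of $\psi,u_1,\dots,u_n$.

Its populations follow Glauber dynamics. The simplest example has one jump operator $X_j\sqrt{c_j}$ for each spin. Another is the *Davies generator* [18] with heat-bath rates, in which $\nu$ ranges over the values of $u_j$ and $F_{j\nu}=\sqrt{c_j}\,\mathbf 1[u_j=\nu]$.

The rates are nonlinear functions of the fields, so a sparse $\psi$ need not have a sparse generator. The next lemma applies to every Lindbladian with the correct flip rates.

**Lemma 2.2 (Sparsity Forces Low Rank).** *Fix a family of interactions. The following holds for all couplings outside a set of Lebesgue measure zero. If an $M$-sparse Lindbladian satisfies*
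$$\langle x+e_i|\,\mathcal L\big[|x\rangle\langle x|\big]\,|x+e_i\rangle=c_i(x)\quad\text{for all }x\text{ and }i,$$
*then $\dim V_i\le2\log_2M+1$ for every $i$.*

*Proof.* As a function of $x$, each product $\langle x+e_i|P_a|x\rangle\langle x|P_b|x+e_i\rangle$ is a multiple of one character. Hence $c_i=(1-\tanh u_i)/2$ has at most $M^2$ nonzero Fourier coefficients.

Choose interactions $S_1,\dots,S_d$ that contain $i$ and form a basis of $V_i$. For $I\subseteq[d]$ of odd size, consider the Fourier coefficient of $\tanh u_i$ at $\sum_{a\in I}S_a$. It is a real-analytic function of the couplings. Differentiating once in each $\psi_{S_a}$ with $a\in I$, at the origin, gives $\tanh^{(|I|)}(0)\ne0$. The coefficient therefore vanishes only on a null set.

Different sets $I$ give different nonzero frequencies. Outside a finite union of null sets, we obtain $2^{d-1}\le M^2$. ∎

### 2.4 Useful Properties

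Let $N\subseteq\mathbb F_2^n$ be a subspace, and let $\bar e_j$ be the image of $e_j$ in $G=\mathbb F_2^n/N$. Define

$$W_t=\operatorname{span}\{\bar e_j:\text{clock }j\text{ rings during }(0,t]\}\subseteq G.$$

The law of $W_t$ does not depend on the model. The next two statements hold for any dynamics with these clocks whose flip probabilities lie in $[p,1-p]$.

**Lemma 2.3 (Steering).** *Condition on $x(0)$ and on all ring times. For every $v\in W_t$, the displacement $x(t)+x(0)$ lies in the coset $v$ with probability at least $p^{\dim W_t}$.*

*Proof.* Let $j_1,\dots,j_R$ be the rings in order, and put $U_r=\operatorname{span}(\bar e_{j_{r+1}},\dots,\bar e_{j_R})$. Let $D_r\in G$ be the displacement after $r$ rings. We follow the condition
$$v+D_r\in U_r.$$
It holds at $r=0$, and at $r=R$ it says that $D_R=v$.

Suppose that it holds at $r-1$. If $\bar e_{j_r}\in U_r$, it holds at $r$ whether or not the spin flips. Otherwise, $U_{r-1}$ is the disjoint union of $U_r$ and $U_r+\bar e_{j_r}$. One of the two outcomes then preserves the condition, and this outcome has conditional probability at least $p$. The second case occurs exactly $\dim W_t$ times. ∎

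The exponent is a dimension, which may be far smaller than the number of flips.

**Corollary 2.1.** *Suppose that $N$ has codimension at most $k$. From any initial state, $x(2k+2)$ lies in any prescribed coset of $N$ with probability at least $p^k/2$.*

*Proof.* While $W_t\ne G$, its dimension increases at rate at least one. The time needed to fill $G$ has mean at most $k$, so $W_{2k+2}=G$ with probability at least $1/2$. Now apply Lemma 2.3. ∎

---

## Chapter 3. Classical Learning from One Trajectory

A classical learner who can prepare chosen configurations and evolve them briefly has noisy query access to the rates. It can then find their large Fourier coefficients by the Kushilevitz–Mansour algorithm [19]. We consider an observer who has no such control.

**Problem 1.** Given snapshots of one Glauber trajectory with an arbitrary initial state, can we efficiently recover interactions of arbitrary order?

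**Result 1 (Passive Nonlocal MRF Learning).** *Suppose that the model is $\lambda$-bounded and $(k,\alpha)$-regular at spin $i$. Then all couplings containing $i$ can be learned to accuracy $\epsilon$. The trajectory length, the inverse snapshot spacing and the running time are all at most*
$$e^{\mathcal O((1+\lambda)k)}\,\mathrm{poly}(n,1/\alpha,1/\epsilon).$$

Nothing is assumed about the ranks of the other spins. For the rest of this chapter we fix $i$ and write $c=c_i$ and $K=K_i$.

### 3.1 Learning the Support

We build a subspace $N\subseteq K$, one period at a time, until its codimension is at most $k$. Every interaction containing $i$ then belongs to $N^\perp$, which has at most $2^k$ elements.

To test a shift, we must wait for the trajectory to perform it. A period may require about $k$ specified spins to flip. Waiting for those spins to flip while all others stay fixed costs roughly $(n/k)^k$.

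The periods already found remove this cost. For instance, suppose that $n/2$ spins are known to have the same effect on $c$. Only the parity of their total number of flips then matters, and much longer time windows become usable. We now show that such a gain is always available.

#### Finding candidates

Set

$$\ell_{\max}=(4k+4)n,\qquad\beta=\frac1{e\,\ell_{\max}\,n^2\,4^{k+1}}.$$

For $v\in G=\mathbb F_2^n/N$ and an integer $1\le\ell\le\ell_{\max}$, define

$$\omega_{N,\ell}(v)=\Pr\big[v\in W_{\ell/n}\ \text{ and }\ \dim W_{\ell/n}\le2k+2\big].$$

By Lemma 2.3, from every initial state,

$$\Pr\big[x(\ell/n)+x(0)\in v\big]\ge p^{2k+2}\,\omega_{N,\ell}(v).\tag{3.1}$$

**Lemma 3.1 (A New Period Is Likely).** *Let $N\subseteq K$, where $\operatorname{codim}K\le k<\operatorname{codim}N$. There are a nonzero $v\in K/N$ and an $\ell\le\ell_{\max}$ such that $\omega_{N,\ell}(v)\ge\beta$.*

*Proof.* Let $\sigma$ be the first time at which $\dim W_t=k+1$. As in Corollary 2.1, $\mathbb E\sigma\le k+1$, so $\Pr[\sigma\le2k+2]\ge1/2$. Define

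$$q(w)=\Pr[\sigma\le2k+2,\ w\in W_\sigma],\qquad\beta_0=\frac1{n2^{k+1}},\qquad R=\{w\in G:q(w)\ge\beta_0\}.$$

Note that $0\in R$. We claim that $|R|>2^k$.

Suppose instead that $|R|\le2^k$. The boundary
$$\partial R=\{w+\bar e_j:w\in R,\ j\in[n]\}\setminus R$$
then has at most $n2^k$ elements. The space $W_\sigma$ has $2^{k+1}$ elements, so it is not contained in $R$. It contains $0$ and is connected by steps of the form $\bar e_j$. It must therefore meet $\partial R$. A union bound gives
$$\frac12\le\sum_{w\in\partial R}q(w)<n2^k\beta_0=\frac12,$$
which is a contradiction.

The subspace $K/N$ has at most $2^k$ cosets in $G$. Hence $R$ contains distinct elements $w,w'$ for which $v=w+w'$ lies in $K/N$.

Restart the construction at time $\sigma$, using only later rings. This gives an independent copy $(\sigma',W')$ of $(\sigma,W_\sigma)$. With probability at least $\beta_0^2$, both times are at most $2k+2$, while $w\in W_\sigma$ and $w'\in W'$. On this event, $W_{\sigma+\sigma'}=W_\sigma+W'$ contains $v$ and has dimension at most $2k+2$.

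With a further independent probability $1/e$, no clock rings in the next $1/n$ units of time. The same space then equals $W_{\ell/n}$ for $\ell=\lceil n(\sigma+\sigma')\rceil\le\ell_{\max}$. Thus
$$\sum_{\ell=1}^{\ell_{\max}}\omega_{N,\ell}(v)\ge\beta_0^2/e=\ell_{\max}\,\beta,$$
and one summand is at least $\beta$. ∎

The learner can find the likely pairs $(\ell,v)$ without using the data. To sample $W_{\ell/n}$, include each $\bar e_j$ independently with probability $1-e^{-\ell/n}$ and take the span. Whenever its dimension is at most $2k+2$, list its elements.

**Lemma 3.2 (Candidate List).** *Given $N$, one can compute a list of $\mathcal O(\ell_{\max}4^k/\beta)$ pairs $(\ell,v)$ with $v\ne0$ in time $\mathrm{poly}(n,2^k,\log(1/\delta))$. With probability at least $1-\delta/(4n)$, the list contains every such pair with $\omega_{N,\ell}(v)\ge\beta$, and none with $\omega_{N,\ell}(v)<\beta/2$.*

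*Proof.* For each $\ell$, draw $\mathcal O(\beta^{-2}(n+\log(1/\delta)))$ spans. Keep the nonzero elements listed with frequency at least $3\beta/4$. By Hoeffding's inequality and a union bound over at most $\ell_{\max}2^n$ pairs, all frequencies are within $\beta/4$ of their means with the stated probability. For each $\ell$ the frequencies sum to at most $4^{k+1}$, which bounds the length of the list. ∎

#### Testing candidates

We use the parameters

$$\xi=\frac{p^{3k+2}\beta}8,\qquad g=p^2\xi\min(\alpha,\epsilon)^2,\qquad\tau=\frac1{n\lceil16/g\rceil},$$
$$m=\Big\lceil C_0\,\tau^{-4}g^{-2}\big(n^2+n\ln(1/p)+\ln(1/\delta)\big)\Big\rceil,\tag{3.2}$$

where $C_0$ is a sufficiently large absolute constant. The trajectory is read only at multiples of $\tau$.

For a time $t$, define

$$A^\pm(t)=\tau^{-1}\,\mathbf 1[x(t\pm\tau)=x(t)+e_i],$$
$$B^\pm(t)=A^\pm(t)-\tau^{-2}\,\mathbf 1[x(t\pm\tau)=x(t)+e_i,\ \ x(t\pm2\tau)=x(t)].$$

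The variable $A^+$ estimates $c$. By (2.1), the variable $B^+$ estimates $c-c(1-c)=c^2$. Reversibility allows $A^-$ and $B^-$ to play the same roles in the backward direction.

Divide the trajectory into $m$ blocks of length $\Delta=6k+7$. For $0\le b<m$ and a candidate $(\ell,v)$, put

$$s_b=b\Delta+2k+2,\qquad t_b=s_b+\ell/n,\qquad I_b=\mathbf 1[x(s_b)+x(t_b)\in v].$$

The test statistic is

$$\widehat Q(\ell,v)=\frac1m\sum_bI_b\Big(B^-(s_b)+B^+(t_b)-2A^-(s_b)A^+(t_b)\Big).\tag{3.3}$$

It estimates the squared change in $c$ across windows whose displacement lies in $v$. The flips used in this estimate occur outside the window, so selecting on the displacement does not bias them.

**Proposition 3.1 (Period Test).** *From any initial state, the following holds with probability at least $1-\delta/2$. Simultaneously for all subspaces $N\subseteq K$ and all pairs $(\ell,v)$ with $\omega_{N,\ell}(v)\ge\beta/2$,*
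$$\widehat Q(\ell,v)\le g\quad\text{if }v\in K/N,\qquad\widehat Q(\ell,v)\ge3g\quad\text{otherwise}.$$

The proof is in Appendix A. Since the statement is uniform in $N$, all rounds can use the same trajectory.

> **Algorithm 1. Period Learning**
>
> *Input:* the snapshots and a spin $i$.
>
> 1. Set $N\leftarrow\{0\}$.
> 2. While $\operatorname{codim}N>k$:
>    1. Compute the list of Lemma 3.2, using fresh randomness.
>    2. Choose a listed pair with $\widehat Q(\ell,v)\le2g$. Report failure if there is none.
>    3. Set $N\leftarrow N\cup v$.
>
> *Output:* $N$.

### 3.2 Learning Coefficients

Once $N\subseteq K$ has codimension at most $k$, the rate $c$ is a table with at most $2^k$ entries. By Corollary 2.1, the trajectory visits every entry often.

> **Algorithm 2. Coupling Estimation**
>
> *Input:* the snapshots, a spin $i$ and a subspace $N$.
>
> 1. For every coset $C$ of $N$, let $\hat c(C)$ be the average of $A^+(s_b)$ over the blocks with $x(s_b)\in C$. Clip it to $[p,1-p]$.
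> 2. Set $\hat u(C)=\frac12\ln\frac{1-\hat c(C)}{\hat c(C)}$.
> 3. For $S\in N^\perp$ containing $i$, let $\hat\psi_S$ be the average of $\hat u(C)z_S(C)$ over all cosets.
>
> *Output:* these estimates, with $\hat\psi_S=0$ for every other $S\ni i$.

**Proposition 3.2 (Coupling Estimation).** *From any initial state, the following holds with probability at least $1-\delta/4$. For every $N\subseteq K$ of codimension at most $k$, Algorithm 2 satisfies $|\hat\psi_S-\psi_S|\le\epsilon$ for all $S\ni i$.*

This is also proved in Appendix A.

### 3.3 Full Classical Learning Algorithm

**Theorem 3.1.** *Let $\psi$ be $\lambda$-bounded and $(k,\alpha)$-regular at spin $i$. From one Glauber trajectory with any initial state, Algorithms 1 and 2 return estimates satisfying*
$$|\hat\psi_S-\psi_S|\le\epsilon\quad\text{for all }S\ni i$$
*with probability at least $1-\delta$. The trajectory length, the inverse snapshot spacing and the running time are at most*
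$$e^{\mathcal O((1+\lambda)k)}\,\mathrm{poly}\big(n,1/\alpha,1/\epsilon,\log(1/\delta)\big),$$
*where the degree of the polynomial is an absolute constant.*

*Proof.* Every round increases $\dim N$ by one, so there are at most $n$ rounds. With probability at least $1-\delta$, both propositions hold and all candidate lists are correct. We work on this event.

Suppose that $N\subseteq K$ at the start of a round. By Lemmas 3.1 and 3.2, the list contains a nonzero element of $K/N$. By Proposition 3.1, this element passes the test, and every listed element that passes belongs to $K/N$. The round therefore succeeds and preserves $N\subseteq K$. Proposition 3.2 applies to the final subspace.

Finally, $1/g\le n^3e^{\mathcal O((1+\lambda)k)}/\min(\alpha,\epsilon)^2$. The bounds on $1/\tau$ and on the length $m\Delta$ follow from (3.2). Each test takes time $m\cdot\mathrm{poly}(n)$, and there are $\mathrm{poly}(n,2^k)$ tests. ∎

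If the model is regular at every spin, we run the algorithm at each spin with failure probability $\delta/n$. When all nonzero couplings have size at least $\alpha$, taking $\epsilon<\alpha/2$ and thresholding recovers the interactions exactly. Taking accuracy $\epsilon/(n2^k)$ gives $\|\hat\psi-\psi\|_\infty\le\epsilon$, and hence learns $\mu$ to total variation distance $\mathcal O(\epsilon)$.

Combining the theorem with Lemma 2.2 gives the comparison with sparse Lindbladian learning.

**Corollary 3.1 (Sparse Generators).** *Fix a family of interactions. The following holds for almost all couplings. Suppose that the model is $\lambda$-bounded, that its nonzero couplings have size at least $\alpha$, and that its flip rates are generated by an $M$-sparse Lindbladian. Given $M$, a passive classical observer learns all couplings to accuracy $\epsilon$, with probability at least $1-\delta$, at cost*
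$$M^{\mathcal O(1+\lambda)}\,\mathrm{poly}\big(n,1/\alpha,1/\epsilon,\log(1/\delta)\big).$$

No passive learner can avoid the exponential dependence on $\lambda k$. The argument uses a rare configuration, as in the lower bounds for independent samples [20].

**Proposition 3.3 (Lower Bound).** *Let $\lambda\ge1$, $k\ge2$, $\alpha=2^{-k}$ and $\epsilon=2^{-k-2}$. Suppose that a passive learner succeeds with probability $2/3$ on all $\lambda$-bounded models that are $(k,\alpha)$-regular at every spin, from every initial state. Then it needs a trajectory of length at least $e^{(2\lambda-1)(k-1)}/(3k)$.*

*Proof.* Put $\theta=\lambda-1/2$, and consider
$$\psi=\theta\sum_{j\le k}z_{\{j\}},\qquad\psi'=\psi+\mathbf 1[x_1=\dots=x_k=1].$$
Both models satisfy the assumptions, and their couplings on nonempty subsets of $[k]$ differ by $2^{-k}$.

Start both at $0$ and use the same randomness. The trajectories agree until some clock $j\le k$ rings while the other $k-1$ bits all equal one. Under $\psi$, these bits are independent, and each equals one with probability at most $e^{-2\theta}$. The trajectories therefore separate by time $t$ with probability at most $kte^{-2\theta(k-1)}$. Learning requires this probability to be at least $1/3$. ∎

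---

## Chapter 4. Learning with Slow Access

Theorem 3.1 uses short time steps, as do the protocols of [1]. We now require every uninterrupted evolution to last at least $t_{\min}$.

A *classical experiment* chooses a configuration $x$ and a time $t\ge t_{\min}$, and returns a sample of $x(t)$ started from $x$. The choices may be adaptive, so snapshots of one trajectory are a special case. A *quantum experiment* applies $e^{t\mathcal L}$, where $\mathcal L$ is a Glauber Lindbladian, and may prepare and measure in other bases.

**Problem 2.** When $t_{\min}$ is large, can quantum experiments efficiently learn models that classical experiments cannot?

**Result 2 (Quantum Advantage with Slow Access).** *Consider globally $(k,\alpha)$-regular, $\lambda$-bounded models with $k=\mathcal O(\log n)$, constant $\lambda$ and inverse-polynomial $\alpha$. For every $t_{\min}$, polynomially many product-state experiments and polynomial postprocessing learn them. If $t_{\min}=\omega(\log n)$ and LPN is hard, no polynomial-time learner does so with classical experiments, even for $k=1$.*

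### 4.1 Classical Hardness

An LPN sample with secret $s\in\mathbb F_2^{n-1}$ is a pair $(a,a\cdot s+\eta)$, where $a$ is uniform and $\eta$ is an independent bit equal to one with probability $1/4$. The LPN assumption states that no polynomial-time algorithm recovers $s$ from such samples with constant probability. The best known algorithms take time $2^{\mathcal O(n/\log n)}$ [21].

With $S=(s,1)$, an LPN sample has law $\mu_S=2^{-n}(1+z_S/2)$. This is the MRF

$$\psi=\tfrac12(\ln3)\,z_S.\tag{4.1}$$

Its Glauber Lindbladians are $(2n+2)$-sparse, since they involve only $I$, $z_S$, $X_j$ and $X_jz_S$.

**Lemma 4.1 (Mixing).** *For the model (4.1), with any $S\neq0$ and any initial state, the law of $x(t)$ is within $\sqrt{2n}\,e^{-t/2}$ of $\mu_S$ in total variation.*

The proof is in Appendix B.

**Theorem 4.1.** *Let $t_{\min}=\omega(\log n)$. Under the LPN assumption, no polynomial-time algorithm using classical experiments learns every model (4.1) to accuracy $1/4$ with probability $2/3$.*

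*Proof.* Answer each experiment with a fresh LPN sample. Over $R$ experiments, this changes the law of the transcript by at most $R\sqrt{2n}\,e^{-t_{\min}/2}$, which tends to zero for polynomial $R$. Since $\frac12\ln3>\frac12$, the largest estimated coupling identifies $S$. ∎

### 4.2 Conserved Quantities

In this chapter, let $K=V^\perp$. For $T\in K$, the operator $X^T$ commutes with the Hamiltonian and with every jump operator, so its expectation is conserved. All other expectations of this form decay.

**Lemma 4.2 (Decay of Non-Periods).** *Let the model be $\lambda$-bounded and globally $(k,\alpha)$-regular. Let $\rho(t)$ evolve from $|+\rangle^{\otimes n}$ under any of its Glauber Lindbladians. If $T\in K$, then $\operatorname{Tr}(X^T\rho(t))=1$. Otherwise,*
$$|\operatorname{Tr}(X^T\rho(t))|\le\left(1-\frac{p^{k+2}\alpha^2}{8en}\right)^{\lfloor t/(2k+3)\rfloor}.$$

This is also proved in Appendix B.

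### 4.3 Full Quantum Learning Algorithm

> **Algorithm 3. Learning with Slow Access**
>
> *Input:* access to $e^{t\mathcal L}$ at one sufficiently long time $t$.
>
> 1. Prepare $|+\rangle^{\otimes n}$, evolve, and measure every qubit in the $X$ basis. Repeat $\mathcal O(k+\log(1/\delta))$ times, and let $\widehat V$ be the span of the outcomes.
> 2. Prepare $|0\rangle^{\otimes n}$, evolve, and measure in the $Z$ basis. Repeat $\mathcal O(p^{-2k}\epsilon^{-2}(k+\log(1/\delta)))$ times.
> 3. Compute the frequency of every coset of $\widehat V^\perp$ among the outcomes of Step 2.
>
> *Output:* the nonconstant Fourier coefficients of the logarithm of this table.

**Theorem 4.2.** *Let the model be $\lambda$-bounded and globally $(k,\alpha)$-regular. There is a time*
$$t_*=n\,\alpha^{-2}\,e^{\mathcal O((1+\lambda)k)}\log(1/\epsilon)$$
*with the following property. For every $t\ge t_*$ and every Glauber Lindbladian of the model, Algorithm 3 learns all couplings to accuracy $\epsilon$ with probability at least $1-\delta$. The number of experiments does not depend on $n$ or $t$, and the postprocessing is polynomial in $n$ and in that number.*

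*Proof.* An outcome $y$ of Step 1 satisfies $\mathbb E(-1)^{T\cdot y}=\operatorname{Tr}(X^T\rho(t))$. By Lemma 4.2, it always lies in $V$. For $t\ge t_*$ and $T\notin K$, the expectation is at most $1/2$, so $T\cdot y=1$ with probability at least $1/4$. A union bound over the cosets of $K$ shows that $R$ outcomes fail to span $V$ with probability at most $2^k(3/4)^R$.

All rates are constant on cosets of $K$, so $x(t)$ modulo $K$ is a Markov chain. Its stationary law satisfies $\ln\bar\mu=\psi+\text{const}$. By Corollary 2.1, every coset has stationary mass at least $p^k/2$. The same corollary shows that total variation distance contracts by a factor $1-p^k/2$ in each interval of length $2k+2$.

For $t\ge t_*$, every coset probability is therefore within $\epsilon p^k/16$ of its stationary value. By Hoeffding's inequality, all sampling errors in Step 2 are also at most $\epsilon p^k/16$, with probability at least $1-\delta/2$. Every frequency then has relative error at most $\epsilon/4$. Its logarithm, and hence every Fourier coefficient, has error at most $\epsilon$. ∎

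Taking $t=\max(t_*,t_{\min})$ and combining this with Theorem 4.1 proves Result 2.

The bound on the total rank cannot be replaced by the per-spin bound of Chapter 3.

**Proposition 4.1 (Limit of the Advantage).** *Let $t_{\min}\ge n^2$, and assume that LPN is hard for quantum algorithms. Consider $1$-bounded models that are $(2,1/n)$-regular at every spin. No polynomial-time quantum algorithm learns all of them to accuracy $1/8$, with probability $2/3$, from their Davies generators. This holds even with ancillas and adaptive control.*

The proof is in Appendix B.

---

## Chapter 5. Conclusions and Outlook

High interaction order does not by itself prevent classical learning from dynamics. With bounded fields, inverse-polynomial couplings and fine time resolution, one passive trajectory reveals in polynomial time all interactions at every spin of logarithmic rank. For almost all couplings, this covers the models whose generators have polynomial sparsity. The advantage proposed in [1] does occur, under the LPN assumption, when access is slow and the total rank is logarithmic.

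We have not obtained a polynomial-time passive algorithm for spins that lie in polynomially many independent interactions. Such models generically have exponentially dense generators, but the quantum algorithm of [4] does not require sparsity. A separation from passive classical learning therefore remains possible there. The exceptional couplings in Lemma 2.2 are also not covered.

The lower bound $\alpha$ ensures that every accepted period is exact, and we do not know whether it can be removed at polynomial cost. The exponent of $n$ in Theorem 3.1 is large, so the algorithm of [9] is much faster when the degree is bounded. Finally, Theorem 3.1 uses inverse-polynomial snapshot spacing, whereas Theorem 4.1 requires superlogarithmic spacing. It remains open where classical learning becomes hard between these two scales.

---

---

## Appendix A. Classical Learning Error Analysis

We use Azuma's inequality in the following form. If $D_0,\dots,D_{m-1}$ are martingale differences with $|D_b|\le L$, then
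$$\Pr\Big[\Big|\sum_bD_b\Big|\ge m\eta\Big]\le2e^{-m\eta^2/(2L^2)}.$$

There are at most $2^{n^2}$ subspaces of $\mathbb F_2^n$. Every union bound below is therefore over $e^{\mathcal O(n^2)}$ choices.

### A.1 Bias of the Flip Statistics

Let $P_\tau$ be the transition kernel at time $\tau$, and define
$$\bar A(x)=\frac{P_\tau(x,x+e_i)}\tau,\qquad\bar B(x)=\bar A(x)\big(1-\bar A(x+e_i)\big).$$
Given the history up to time $t$, the variables $A^+(t)$ and $B^+(t)$ have means $\bar A(x(t))$ and $\bar B(x(t))$.

Clock $i$ rings within time $\tau$ with probability at most $\tau$, so $\bar A$ and $\bar B$ take values in $[0,1]$. Paths with exactly one ring contribute $\tau e^{-n\tau}c(x)$ to $P_\tau(x,x+e_i)$. Every other contributing path has a ring at $i$ and at least one further ring, which has probability at most $n\tau^2$. Hence $|\bar A-c|\le n\tau$.

By (2.1), we also have $|\bar B-c^2|\le2n\tau$. For all $x$ and $y$, it follows that

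$$\Big|\bar B(x)+\bar B(y)-2\bar A(x)\bar A(y)-\big(c(x)-c(y)\big)^2\Big|\le8n\tau\le g/2.\tag{A.1}$$

### A.2 Proof of Proposition 3.1

Fix $N$, $\ell$ and $v$. Write $x_b=x(s_b)$ and $y_b=x(t_b)$, and define
$$Q=\frac1m\sum_bI_b\big(c(x_b)-c(y_b)\big)^2.$$

**Step 1: $\widehat Q$ is close to $Q$.** The summand of (3.3) equals
$$I_b\big(\bar B(x_b)+\bar B(y_b)-2\bar A(x_b)\bar A(y_b)\big)+D_b^++D_b^-,$$
where
$$D_b^+=I_b\Big(B^+(t_b)-\bar B(y_b)-2A^-(s_b)\big(A^+(t_b)-\bar A(y_b)\big)\Big),$$
$$D_b^-=I_b\Big(B^-(s_b)-\bar B(x_b)-2\bar A(y_b)\big(A^-(s_b)-\bar A(x_b)\big)\Big).$$
Both variables are bounded by $4\tau^{-2}$ in absolute value, and both are determined by the path within block $b$.

First suppose that $x(0)\sim\mu$. Given the path up to time $t_b$, the variable $D_b^+$ has mean zero. Thus the $D_b^+$ are martingale differences.

Given the path from time $s_b$ onward, reversibility shows that the path run backward from $s_b$ is Glauber dynamics started at $x_b$. This conditioning fixes $I_b$ and $y_b$, so $D_b^-$ has conditional mean zero. Thus the $D_b^-$ are martingale differences when taken in decreasing order of $b$.

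By Azuma's inequality, both averages are at most $g/4$ in absolute value, except with probability $4e^{-mg^2\tau^4/512}$.

Now fix an initial state. Its stationary probability is at least $p^n$, so conditioning on it increases the probability of any event by a factor of at most $p^{-n}$. Together with (A.1), this gives
$$\Pr\big[|\widehat Q-Q|>g\big]\le4p^{-n}e^{-mg^2\tau^4/512}.$$
By (3.2), $|\widehat Q-Q|\le g$ holds for all triples $(N,\ell,v)$ with probability at least $1-\delta/4$.

**Step 2: periods.** If $v\in K/N$, then $I_b=1$ implies $c(x_b)=c(y_b)$. Hence $Q=0$ and $\widehat Q\le g$.

**Step 3: non-periods.** Let $v=T+N$, where $N\subseteq K$, $T\notin K$ and $\omega_{N,\ell}(v)\ge\beta/2$. By regularity, some interaction $S\ni i$ with $|\psi_S|\ge\alpha$ satisfies $S\cdot T=1$. Let $C$ be the coset of $K$ given by Lemma 2.1.

If $x_b\in C$ and $I_b=1$, then $c(y_b)=c(x_b+T)$, so $|c(x_b)-c(y_b)|\ge2p\alpha$. Condition on the history up to time $b\Delta$. By Corollary 2.1 and (3.1), this event has probability at least
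$$\frac{p^k}2\cdot\frac{p^{2k+2}\beta}2=2\xi.$$
By Azuma's inequality, it occurs in at least $m\xi$ blocks, except with probability $2e^{-m\xi^2/2}$. Since $\xi\ge g$, this holds for all such triples with probability at least $1-\delta/4$.

We then have $Q\ge4p^2\alpha^2\xi\ge4g$, and so $\widehat Q\ge3g$. ∎

### A.3 Proof of Proposition 3.2

Fix $N\subseteq K$ of codimension at most $k$ and a coset $C$ of $N$. Let $m_C$ be the number of blocks with $x(s_b)\in C$. By Corollary 2.1 and Azuma's inequality, $m_C\ge mp^k/4$, except with probability $2e^{-mp^{2k}/32}$.

The variables
$$\mathbf 1[x(s_b)\in C]\,\big(A^+(s_b)-\bar A(x(s_b))\big)$$
are martingale differences bounded by $1/\tau$. Their sum is at most $mp^{k+1}\epsilon/8$ in absolute value, except with probability $2e^{-m\tau^2p^{2k+2}\epsilon^2/128}$.

Since $g\le p^{k+1}\epsilon/8$, the choice (3.2) makes both bounds hold for all $N$ and $C$ with probability at least $1-\delta/4$. Then
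$$|\hat c(C)-c(C)|\le n\tau+p\epsilon/2\le p\epsilon,$$
and clipping cannot increase this error. The slope bound gives $\|\hat u-u_i\|_\infty\le\epsilon$, so every Fourier coefficient has error at most $\epsilon$. Finally, $V_i\subseteq N^\perp$, so all couplings reported as zero vanish. ∎

---

## Appendix B. Slow Access Analysis

### B.1 Proof of Lemma 4.1

For the model (4.1), we have $c_j=(1-z_S/2)/2$ for $j\in S$ and $c_j=1/2$ otherwise. The moments $f_U(t)=\mathbb E\,z_U(x(t))$ therefore satisfy
$$\dot f_U=-|U|\,f_U+\tfrac12|U\cap S|\,f_{U+S}.$$
These equations split into pairs $\{U,U+S\}$. In each row, the off-diagonal coefficient is at most half the absolute value of the diagonal one. Hence
$$\max\big(|f_U(t)|,|f_{U+S}(t)|\big)\le e^{-t\min(|U|,|U+S|)/2}.$$
For the pair $\{0,S\}$, we have $f_0=1$ and $|f_S(t)-\frac12|\le\frac32e^{-t}$. All other moments of $\mu_S$ vanish.

We may assume that $ne^{-t}\le1$, since otherwise the claim is trivial. Index each remaining pair by a member of least weight. The squared deviations of all moments then sum to at most
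$$2\big((1+e^{-t})^n-1\big)+\tfrac94e^{-2t}\le8ne^{-t}.$$
By Parseval's identity and the Cauchy–Schwarz inequality, the total variation distance is at most half the square root of this sum. ∎

### B.2 Proof of Lemma 4.2

Fix $T$ and put $\varphi_t(x)=\langle x+T|\rho(t)|x\rangle$. Then $\operatorname{Tr}(X^T\rho(t))=\sum_x\varphi_t(x)$ and $\varphi_0=2^{-n}$. The Lindblad equation gives

$$\dot\varphi(x)=\sum_j\gamma_j(x+e_j)\,\varphi(x+e_j)-\Big(\tfrac12\sum_j\big(c_j(x)+c_j(x+T)\big)+\mathrm i\,\Omega(x)\Big)\varphi(x),\tag{B.1}$$

where
$$\gamma_j(x)=\sum_\nu F_{j\nu}(u_j(x+T))\,\overline{F_{j\nu}(u_j(x))},\qquad\Omega(x)=H(x+T)-H(x).$$

If $T\in K$, then $\gamma_j=c_j$ and $\Omega=0$. Equation (B.1) is then the Glauber master equation, which preserves $\sum_x\varphi_t(x)=1$.

For general $T$, the Cauchy–Schwarz inequality gives
$$|\gamma_j(x)|\le w_j(x):=\sqrt{c_j(x)c_j(x+T)}\in[p,1-p].$$
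Expand the solution of (B.1) in its jump terms and take absolute values term by term. This yields

$$\sum_x|\varphi_t(x)|\le\mathbb E\exp\Big(-\int_0^t\kappa(\tilde x(s))\,ds\Big),\qquad\kappa(x)=\tfrac12\sum_j\Big(\sqrt{c_j(x)}-\sqrt{c_j(x+T)}\Big)^2.$$

Here $\tilde x$ is the spin dynamics with flip rates $w_j$, started from the uniform distribution.

Suppose that $T\notin K$. Some interaction $S$ with $|\psi_S|\ge\alpha$ has $S\cdot T=1$. Apply Lemma 2.1 at any $i\in S$. Since $K\subseteq K_i$ and $|\sqrt a-\sqrt b|\ge|a-b|/2$ on $[0,1]$, there is a coset $C$ of $K$ on which $\kappa\ge p^2\alpha^2/2$.

Consider any interval of length $2k+3$, and condition on the history before it. Corollary 2.1 applies to $\tilde x$. With probability at least $p^k/(2e)$, the process is in $C$ after time $2k+2$ and no clock rings during the next $1/n$ units of time. On this event, the exponential gains a factor of at most
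$$e^{-p^2\alpha^2/(2n)}\le1-\frac{p^2\alpha^2}{4n}.$$
Iterating over consecutive intervals proves the bound. ∎

### B.3 Proof of Proposition 4.1

Let $n\ge8$ and $S=(s,1)$, and consider
$$\psi=\tfrac12(\ln3)\,z_S+\frac1n\sum_jz_{\{j\}}.$$
This model satisfies the assumptions, and accuracy $1/8$ identifies $S$. We can sample its distribution $\mu$ by accepting an LPN sample $x$ with probability $\exp\big(n^{-1}\sum_jz_{\{j\}}(x)-1\big)\ge e^{-2}$.

It remains to show that, for $t\ge n^2$, the channel $e^{t\mathcal L}$ is exponentially close to the channel that discards its input and prepares $\mu$.

**Coherences.** If $j\in T$, then $u_j(x+T)\neq u_j(x)$ for every $x$. For the Davies generator, this gives $\gamma_j=0$ in (B.1). The columns of the propagator of (B.1) therefore have $\ell_1$ norm at most $e^{-p|T|t}$.

For any joint state $\rho$ of the system and a reference, positivity and the Cauchy–Schwarz inequality give $\sum_x\|\langle x+T|\rho|x\rangle\|_1\le1$. The output blocks with $T\ne0$ thus have total trace norm at most
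$$\sum_{T\neq0}e^{-p|T|t}=(1+e^{-pt})^n-1.$$

**Populations.** The block $T=0$ measures the input in the computational basis and runs Glauber dynamics. By Lemma 4.1, the model (4.1) has spectral gap at least $1/2$. Adding the single-spin terms changes its stationary probabilities and its rates by bounded factors. It therefore changes the Dirichlet form and the variance by bounded factors, and the gap remains $\Omega(1)$. From any initial state, the distance to $\mu$ is at most $p^{-n/2}e^{-\Omega(t)}$.

For $t\ge n^2$, both errors are $e^{-\Omega(n^2)}$. We may consequently replace each of polynomially many channel uses by a fresh sample of $\mu$. A successful learner then becomes a polynomial-time quantum algorithm for LPN. ∎
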